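# Universal rates for online resource allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online resource allocation, which includes online linear programming, $T$ i.i.d. requests must be served on arrival from $m$ limited resources. The worst-case regret against the best allocation in hindsight is of order $\sqrt T$. Known improvements require an assumption on the request distribution, such as finite support, non-degeneracy, a density bound, or a growth condition on the dual problem.

We show that no such assumption is needed. A single policy, which does not know the distribution, has regret $o(\sqrt T)$ for every distribution of bounded requests and every positive per-round budget. This rate is exact: no fixed function $R(T)=o(\sqrt T)$ can replace it, even with one resource and a known distribution. If the guarantee must also be uniform over budgets, there is a *dichotomy*: the exact rate is $o(\sqrt T)$ for one resource and $\sqrt T$ for two or more. We also determine, for every instance, the optimal coefficient of $\sqrt T$ in the regret against the fluid benchmark.

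## 1 Introduction

Online resource allocation is the problem of serving $T$ requests from fixed stocks of $m$ resources, with each decision made before the next request is seen. It contains online linear programming, network revenue management, AdWords and the multisecretary problem. When requests are i.i.d. and budgets grow linearly in $T$, simple policies have regret $O(\sqrt T)$ without knowing the distribution (Li et al., 2020; Balseiro et al., 2023). This cannot be improved in the worst case (Arlotto and Gurvich, 2019). The hard distribution, however, changes with the horizon: it contains a request type whose probability is of order $T^{-1/2}$.

A large literature therefore fixes the distribution and asks when $\sqrt T$ can be beaten. It has produced a growing list of sufficient conditions, with regret ranging from constant to $T^{\alpha}$ for $\alpha$ arbitrarily close to $1/2$. Each condition controls the mass of requests that are nearly break-even at the optimal prices. These results leave open whether any control of this kind is necessary.

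**Question 1.** *Can an online policy achieve regret $o(\sqrt T)$ for every fixed request distribution? If so, what is the best rate that holds for all of them?*

### 1.1 Notations and preliminaries

Fix integers $m,k\ge1$. A *request* $z$ is a list of options $(r_j,a_j)\in[0,1]\times[0,1]^m$, $j=0,\dots,k$. Option $j$ earns reward $r_j$ and consumes $a_j$, and $(r_0,a_0)=(0,0)$ is rejection. Online linear programming is the case $k=1$.

Requests $z_1,\dots,z_T$ are i.i.d. from a distribution $P$. A *policy* $\pi$ is given $T$ and a budget $B\in\mathbb R_+^m$. After seeing $z_t$ it irrevocably picks an option, possibly at random. Its total consumption may not exceed $B$, and its total reward is denoted by $\mathrm{ALG}$.

For a price vector $\lambda\ge0$, let $\varphi_\lambda(z):=\max_j(r_j-\lambda\cdot a_j)$. By linear programming duality, the best fractional allocation in hindsight has value

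$$\mathrm{OPT}=\min_{\lambda\ge0}\Big\{\lambda\cdot B+\sum_{t=1}^T\varphi_\lambda(z_t)\Big\}.\tag{1}$$

We call a minimizer in (1) a *hindsight price*.

**Definition 1 (Regret).** The regret of $\pi$ is $\mathrm{Reg}_\pi(T,B;P):=\mathbb E[\mathrm{OPT}-\mathrm{ALG}]$.

The fractional and integral hindsight optima differ by at most $m$, so all our results hold for either benchmark.

**Definition 2 (Universal rates).** The problem has *exact universal rate $o(\sqrt T)$* if both of the following hold.

- There is a policy $\pi$ with $\mathrm{Reg}_\pi(T,Tb;P)=o(\sqrt T)$ for every $P$ and every $b\in(0,1]^m$. The speed of convergence may depend on $P$ and $b$.
- For every $R(T)=o(\sqrt T)$ there are $P$ and $b$ such that every policy, even one that knows $P$, has $\mathrm{Reg}_\pi(T,Tb;P)\ge R(T)$ for infinitely many $T$.

For a fixed $\rho\in(0,1/4]$, *budget-uniform* rates are defined in the same way, with $\sup_{B\in[\rho T,T]^m}\mathrm{Reg}_\pi(T,B;P)$ in place of $\mathrm{Reg}_\pi(T,Tb;P)$.

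From now on, budgets lie in $[\rho T,T]^m$ and $D:=[0,2/\rho]^m$. We write $Pg=\int g\,dP$, and $P_n$ is the empirical distribution of $z_1,\dots,z_n$. The Euclidean norm is $|\cdot|$. Constants $C$ may change from line to line, but never depend on $T$ or $n$.

A *rule* $x$ is a measurable map from requests to distributions over options. Its mean reward and consumption on $z$ are $r_x(z)$ and $a_x(z)$. Its *loss at price $\lambda$* is

$$\ell_{\lambda,x}(z):=\varphi_\lambda(z)-r_x(z)+\lambda\cdot a_x(z)\ge0 .$$

We write $\ell_{\lambda,j}$ for the rule that always picks option $j$. For $c\in\mathbb R^m$ define the concave function

$$U(c):=\min_{\lambda\in D}\{\lambda\cdot c+P\varphi_\lambda\}\le1 .$$

If every coordinate of $c$ is at least $\rho/2$, any minimizer over all $\lambda\ge0$ satisfies $\lambda\cdot c\le1$ and so lies in $D$. Lagrangian duality then identifies $U(c)$ with the *fluid value* $\max\{Pr_x:Pa_x\le c\}$. This maximum is attained, by weak-$*$ compactness of the set of rules.

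Given $b\in[\rho,1]^m$, set

$$f(\lambda):=\lambda\cdot b+P\varphi_\lambda,\qquad v:=U(b),\qquad \Lambda^*:=\operatorname*{arg\,min}_{D}f\subseteq[0,1/\rho]^m .$$

For every rule $x$ and price $\lambda$,

$$Pr_x+\lambda\cdot(b-Pa_x)=f(\lambda)-P\ell_{\lambda,x}.\tag{2}$$

### 1.2 Related works

**Finitely many request types.** Reiman and Wang (2008) obtained $o(\sqrt T)$ regret for a known distribution by re-solving the fluid program once. Our two-phase structure follows theirs. Jasin and Kumar (2012) obtained constant regret under non-degeneracy. That condition was removed by Arlotto and Gurvich (2019), Bumpensanti and Wang (2020) and Vera and Banerjee (2021); see Li and Zhang (2026) for a first-order learning algorithm. Bumpensanti and Wang also showed that re-solving in every round can have regret $\Omega(\sqrt T)$ on a fixed degenerate instance.

**Infinitely many request types.** Lueker (1998), Li and Ye (2022), Bray (2025) and Jiang et al. (2025) proved logarithmic or polylogarithmic bounds under density or non-degeneracy conditions. For the multisecretary problem, Besbes et al. (2025) found a spectrum of polynomial rates below $\sqrt T$, governed by the accumulation of mass near gaps in the support. Chen and Wang (2025) and Zhang (2026) treat several resources under conditions of a similar kind. Gao et al. (2025) obtain $o(\sqrt T)$ with first-order methods under a dual error bound. As far as we know, an $o(\sqrt T)$ bound for all distributions was not available even when $P$ is known.

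Our policy averages prices over simulated scenarios. This idea goes back to Talluri and van Ryzin (1999), and Besbes et al. (2025) also use simulated futures.

**Universal learning.** Bousquet et al. (2021) initiated the systematic study of rates that hold for every fixed distribution. Hanneke and Xu (2025) proved that empirical risk minimization over an infinite VC class has exact agnostic rate $o(n^{-1/2})$, and Hanneke and Moran (2026) characterized the optimal agnostic rates. Definition 2 follows their notion of an exact rate.

We use two techniques from Hanneke and Xu (2025). The first combines a localized maximal inequality with the fact that near-minimizers approach the *set* of minimizers; related arguments appear in Shapiro (1991) and Koltchinskii (2006). The second builds lower bounds from rapidly decreasing masses along an infinite sequence, as also in Bousquet et al. (2021).

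## 2 Main Results

Our first theorem answers Question 1.

**Theorem 1 (Universal rate).** *For all $m,k\ge1$, online resource allocation has exact universal rate $o(\sqrt T)$.*

The distribution may mix atoms with singular parts, have infinitely many gaps, and put positive mass on ties. The set $\Lambda^*$ may have any dimension. The policy takes no information about $P$ as input and solves $O(\log T)$ convex programs.

Constant-regret bounds for finitely many types hold uniformly over the budget. Whether Theorem 1 does so depends only on the number of resources.

**Theorem 2 (Budget-uniform rates).** *Fix $\rho\in(0,1/4]$ and $k\ge1$.*

- *If $m=1$, the exact budget-uniform rate is $o(\sqrt T)$.*
- *If $m\ge2$, it is $\sqrt T$. Regret $O(\sqrt T)$ is achievable for all budgets. Conversely, there are a single distribution $P$ and a constant $c>0$ such that, for every large $T$, some budget forces every policy to have regret at least $c\sqrt T$.*
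- *For every $m$, the $o(\sqrt T)$ guarantee holds for budgets $B_T=Tb+O(\sqrt T)$. For $m\ge2$ this window cannot be widened. If $w(T)/\sqrt T\to\infty$, there are $P$, $b$ and budgets with $|B_T-Tb|\le w(T)$ for which every policy has regret at least $c\sqrt T$ infinitely often.*

| Quantities fixed as $T\to\infty$ | $m=1$ | $m\ge2$ |
|---|---|---|
| None (worst case, previously known) | $\sqrt T$ | $\sqrt T$ |
| The distribution | $o(\sqrt T)$ | $\sqrt T$ |
| The distribution and $B/T$ | $o(\sqrt T)$ | $o(\sqrt T)$ |

*Table 1: Exact regret rates. Each entry is the same whether or not the policy knows $P$.*

Regret is also commonly measured against the fluid value $Tv$. Let $x^*$ be an optimal rule for the fluid program at $b$. Let $\Gamma$ be a centered Gaussian vector with the covariance of $a_{x^*}(z)$, $z\sim P$, and define

$$\kappa(P,b):=\mathbb E\max_{\lambda\in\Lambda^*}\lambda\cdot\Gamma .$$

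**Theorem 3 (Fluid rates).** *Let $B=Tb$. For every $P$ and $b$, every policy satisfies*

$$\liminf_{T\to\infty}\frac{Tv-\mathbb E[\mathrm{ALG}]}{\sqrt T}\ge\kappa(P,b),$$

*and for the policy of Theorem 1 this ratio converges to $\kappa(P,b)$.*

In particular, uniqueness of the optimal price is by itself enough for $o(\sqrt T)$ regret against the fluid value.

## 3 Fixed-budget rates

This section describes the policy and derives Theorem 1 from several lemmas. Their proofs are in Appendix A.

### 3.1 The upper bound

**Example 1 (An accurate price is not enough).** Take one resource, unit consumption, rewards $1$ and $1/2$ with equal probability, and $b=1/2$. Then $\Lambda^*=[1/2,1]$, and the hindsight price is at either endpoint with probability about one half. A good policy must accept almost all high requests and reject almost all low ones until late in the horizon. The fluid program for $P_n$ returns an exactly optimal price. Yet its allocation departs from this behavior on a fraction of order $n^{-1/2}$ of the requests, which adds up to order $\sqrt T$ decisions.

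In this example one could ignore deviations below $K/\sqrt n$ for a slowly growing $K$. For general $P$, however, the admissible growth of $K$ depends on $P$. The following policy needs no such threshold.

Set

$$\beta:=B/T,\qquad \tau:=\lceil T^{3/4}\rceil,\qquad N:=T-\tau,\qquad \gamma:=\tau/(4N),$$

and assume $T$ is large enough that $N\ge\tau$. Let $f_n(\lambda):=\lambda\cdot\beta+P_n\varphi_\lambda$. The *softmax rule* $x^\lambda$ picks option $j$ with probability proportional to $\exp(T(r_j-\lambda\cdot a_j))$. Its potential is

$$\tilde\varphi_\lambda(z):=\frac1T\log\sum_{j=0}^k\exp\big(T(r_j-\lambda\cdot a_j)\big).$$

**Main phase (rounds $1,\dots,N$).** Reject the first request. For each $n=1,2,4,\dots$ smaller than $N$, do the following after round $n$.

1. Draw independent standard Gaussian vectors $G_1,\dots,G_n\in\mathbb R^m$.
2. With $\bar\lambda:=\frac1n\sum_i\lambda_i$, find the minimum-norm solution of the convex program
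$$\min_{\lambda_1,\dots,\lambda_n\in D}\ \bar\lambda\cdot\beta+P_n\tilde\varphi_{\bar\lambda}+\frac1n\sum_{i=1}^n\Big(\gamma f_n(\lambda_i)+\frac{\lambda_i\cdot G_i}{\sqrt n}\Big).\tag{3}$$
3. In rounds $n+1,\dots,\min(2n,N)$, propose an option using $\hat x_n:=x^{\bar\lambda}$. Take it if it fits the remaining budget, and reject otherwise.

**Closing phase (last $\tau$ rounds).** If every resource has at least $\tau\rho/2$ units left, run dual gradient descent (Lemma 10) on the remaining budget. Otherwise reject every request.

We assess a rule by what it earns once the closing phase has absorbed a perturbation $u$ of the per-round budget.

**Definition 3 (Shortfall).** Given $b$ and a nonempty compact convex set $\Lambda\subseteq\Lambda^*$, let

$$J(x,u):=\min_{\lambda\in D}\{Pr_x+\lambda\cdot(b-Pa_x+u)+\gamma f(\lambda)\},\qquad \psi(u):=\min_{\lambda\in\Lambda}\lambda\cdot u .$$

The *shortfall* of $x$ at $u\in\mathbb R^m$ is $\Delta(x,u):=(1+\gamma)v+\psi(u)-J(x,u)$.

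**Definition 4 (Regular budgets).** A sequence of budgets $B_T$, indexed by an infinite set of horizons, is *regular* for $P$ if one can choose $b\in[\rho,1]^m$, a set $\Lambda$ as above, a price $\lambda^\circ\in\Lambda$ and a rule $x^\circ$ satisfying the conditions below. These choices may depend on $T$, but not on the requests.

- **(R1)** $|B_T-Tb|=O(\sqrt T)$.
- **(R2)** For $P$-almost every $z$ and every option $j$, $\sup_{\lambda\in\Lambda}\ell_{\lambda,j}(z)\le C\,\ell_{\lambda^\circ,j}(z)$.
- **(R3)** For every fixed $K$, $\sup_{|u|\le K/\sqrt T}\Delta(x^\circ,u)=o(T^{-1/2})$.

**Lemma 1.** *If $B_T=Tb+O(\sqrt T)$ for a fixed $b$, then $(B_T)$ is regular for every $P$.*

The next lemma is the main step. It shows that the learned rule inherits (R3), although its reward and consumption can only be estimated to accuracy $n^{-1/2}$.

**Lemma 2.** *Suppose that $(B_T)$ is regular for $P$.*

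*(a) For every $n\le T$, $(\mathbb E\,\Delta(\hat x_n,0)^4)^{1/4}\le C/\sqrt n$.*

*(b) Fix $\theta\in(0,1)$ and $K>0$, and let $n=n(T)\in[\theta T,T]$. Then $\sqrt T\sup_{|u|\le K/\sqrt T}\Delta(\hat x_n,u)\to0$ in probability.*

The idea is that (3) maximizes an empirical version of $J(x,u)$, averaged over Gaussian perturbations. Up to $o(n^{-1/2})$, sampling error has only two effects on nearly optimal rules. It adds a term that is the same for all of them, and it translates $u$ by $O(n^{-1/2})$. The common term cancels in the comparison with $x^\circ$. The translation is harmless because the shortfall is nonnegative and Lipschitz, and the Gaussian distribution has full support.

**Proposition 1.** *If $(B_T)$ is regular for $P$, the policy above has regret $o(\sqrt T)$ along this sequence.*

### 3.2 The lower bound

Both of our lower bounds use requests that arrive early, but whose correct treatment depends on what arrives late. Take $k=1$ and identify a request with its nonzero option. The *first half* consists of rounds $1,\dots,\lfloor T/2\rfloor$.

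**Lemma 3.** *Let $(r^\circ,a^\circ)$ be a request. Let $E$ be an event of probability at least $1/2$, determined by the first half, on which this request occurs at least $n_0$ times in the first half. Let $E^+,E^-$ be disjoint events, determined by the second half, each of probability at least $p$. Suppose that, for some $\eta>0$,*

- *on $E\cap E^+$ some hindsight price satisfies $r^\circ-\lambda\cdot a^\circ\ge\eta$;*
- *on $E\cap E^-$ some hindsight price satisfies $r^\circ-\lambda\cdot a^\circ\le-\eta$.*

*Then every policy has regret at least $p\eta n_0/2$.*

**Lemma 4.** *Let $m=k=1$ and $R(T)=o(\sqrt T)$. There are a distribution $P$ with unit consumptions and $b\in[1/4,1/2]$ such that every policy has $\mathrm{Reg}_\pi(T,Tb;P)\ge R(T)$ for infinitely many $T$.*

**Proof of Theorem 1.** Run the policy with $\rho=\min\{1/4,\min_lB_l/T\}$, which does not depend on $T$ when $B=Tb$. Lemma 1 and Proposition 1 give the upper bound. Lemma 4 gives the lower bound, after adding unused resources and copies of the rejection option. ∎

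## 4 Budget-uniform rates

With one resource, the optimal prices converge as $B_T/T$ approaches its limit from either side. This handles the budgets that Lemma 1 does not cover. The two lemmas of this section are proved in Appendix B.

**Lemma 5.** *Let $m=1$. Suppose that $B_T/T\to b_\infty$ and that $(B_T-Tb_\infty)/\sqrt T$ tends to $+\infty$ or to $-\infty$. Then $(B_T)$ is regular for every $P$.*

With two resources, one distribution can contain a hard instance for every horizon. The budget of the second resource selects which instance is active.

**Lemma 6.** *Let $m=2$, $k=1$ and $y_j:=4^{-j-1}$. Let $T_1\ge10^8$ and $T_{j+1}\ge10^8T_j$ be integers. There is a distribution $P$ such that, for all large $j$ and all $T\in[10^{-8}T_j,T_j]$, every policy has regret at least $c\sqrt T$ under the budget*

$$B=\Big(\frac T4,\ \frac T4+\frac{2T}{y_j\sqrt{T_j}}\Big).$$

*Here $c>0$ is an absolute constant.*

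**Proof of Theorem 2.** Let $m=1$. Suppose that our policy has regret at least $\eta\sqrt T$, with $\eta>0$, along some sequence of horizons and budgets. Pass to a subsequence on which $B_T/T\to b_\infty$ and $(B_T-Tb_\infty)/\sqrt T$ is bounded or tends to $\pm\infty$. This subsequence is regular by Lemma 1 or Lemma 5, contradicting Proposition 1. The matching lower bound is Lemma 4.

Let $m\ge2$. By (1), $\mathbb E[\mathrm{OPT}]\le TU(B/T)$, so Lemma 10 applied to the whole horizon gives regret $O(\sqrt T)$. For the lower bound, apply Lemma 6 with $T_j=10^{8j}$. Its intervals then cover all large $T$.

The positive part of the last bullet is Lemma 1 with Proposition 1. For the negative part, choose $T_j$ in Lemma 6 so large that $2\sqrt{T_j}/y_j\le w(T_j)$, and take $b=(1/4,1/4)$. Use the budget of the lemma at $T=T_j$, and $Tb$ at all other horizons. Larger $m$ and $k$ are handled by padding, as before. ∎

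## 5 Fluid rates

Theorem 3 follows from Theorem 1 and an expansion of $\mathbb E[\mathrm{OPT}]$. The expansion is an instance of the asymptotics of Shapiro (1991), and we include its short proof.

**Proof of Theorem 3.** Since $\mathrm{ALG}\le\mathrm{OPT}$, by Theorem 1 it suffices to show that

$$\mathbb E[\mathrm{OPT}]=Tv-\kappa(P,b)\sqrt T+o(\sqrt T).$$

Let $Z_T$ be the uniform deviation of Lemma 9. A hindsight price $\hat\lambda$ lies in $D$ and satisfies $f(\hat\lambda)\le v+2Z_T$. Let $\lambda'$ be its projection onto $\Lambda^*$. Since $f$ is continuous and $D$ is compact, $|\hat\lambda-\lambda'|\to0$ in probability. By (1),

$$0\le v+\min_{\lambda\in\Lambda^*}(P_T-P)\varphi_\lambda-\frac{\mathrm{OPT}}T\le\big|(P_T-P)(\varphi_{\hat\lambda}-\varphi_{\lambda'})\big| .$$

By Lemma 9, the right side is $o(T^{-1/2})$ in probability. It is at most $Z_T$, so the same holds in mean.

For $\lambda\in\Lambda^*$, identity (2) gives $P\ell_{\lambda,x^*}=-\lambda\cdot(b-Pa_{x^*})\le0$. Hence $\varphi_\lambda=r_{x^*}-\lambda\cdot a_{x^*}$ almost surely. By continuity, this holds simultaneously for all $\lambda\in\Lambda^*$. Therefore

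$$\mathbb E\min_{\lambda\in\Lambda^*}(P_T-P)\varphi_\lambda=-\mathbb E\max_{\lambda\in\Lambda^*}\lambda\cdot(P_T-P)a_{x^*}=-\frac{\kappa(P,b)+o(1)}{\sqrt T},$$

by the central limit theorem and boundedness of second moments. ∎

## 6 Conclusion and Future Work

Every fixed instance of online resource allocation admits regret $o(\sqrt T)$, and this is the strongest guarantee that covers all instances. With two or more resources, the guarantee survives budget perturbations of order $\sqrt T$ but no larger ones.

Two features of our policy suggest further questions. It solves the convex programs (3) exactly, and we do not know whether a policy that takes one gradient step per round can attain the same universal rate. Its analysis also uses a bound on the number of options per request, through Lemma 9. The case of arbitrary compact sets of options with an unknown distribution remains open.

## Appendix A. Missing proofs from Section 3

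**Lemma 7.** *For every rule $x$:*

1. *$\Delta(x,u)\ge0$ for all $u$, and $\Delta(x,0)\ge P\ell_{\lambda,x}$ for all $\lambda\in\Lambda$.*
2. *$\Delta(x,\cdot)$ is $C_0$-Lipschitz, where $C_0:=4\sqrt m/\rho$.*
3. *$(Pa_x)_l\le(1+\gamma)b_l+\Delta(x,0)$ for every resource $l$.*

**Proof.** For $\lambda\in\Lambda$, identity (2) gives $J(x,u)\le(1+\gamma)v+\lambda\cdot u-P\ell_{\lambda,x}$. This proves the first claim. Both $\psi$ and $J(x,\cdot)$ are minima of affine functions with slopes in $D$, which proves the second.

For the third, take $\lambda\in\Lambda$ and let $e_l$ be the $l$th unit vector. Then $\lambda+e_l\in D$ and $f(\lambda+e_l)\le v+b_l$. Using this price in the definition of $J$ gives

$$J(x,0)\le v+(b-Pa_x)_l+\gamma(v+b_l).$$

Rearranging finishes the proof. ∎

Define the empirical counterpart of $J$ and its average over scenarios by

$$J_n(x,u):=\min_{\lambda\in D}\{P_nr_x+\lambda\cdot(\beta-P_na_x+u)+\gamma f_n(\lambda)\},\qquad \bar J_n(x):=\frac1n\sum_{i=1}^nJ_n\Big(x,\frac{G_i}{\sqrt n}\Big).$$

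**Lemma 8.** *For every rule $x$, $\bar J_n(\hat x_n)\ge\bar J_n(x)-\log(k+1)/T$.*

**Proof.** We use the elementary relations

$$\nabla_\lambda\tilde\varphi_\lambda=-a_{x^\lambda},\qquad \varphi_\lambda\le\tilde\varphi_\lambda\le r_{x^\lambda}-\lambda\cdot a_{x^\lambda}+\frac{\log(k+1)}T .$$

Let $(\lambda_i)$ solve (3), with value $F$. Substituting $\lambda_i$ in the $i$th minimum defining $\bar J_n(x)$ gives

$$\bar J_n(x)\le\bar\lambda\cdot\beta+P_n(r_x-\bar\lambda\cdot a_x)+\frac1n\sum_i\Big(\gamma f_n(\lambda_i)+\frac{\lambda_i\cdot G_i}{\sqrt n}\Big)\le F.\tag{4}$$

The first two terms of (3) are differentiable. By the optimality condition for a differentiable function plus a convex one, each $\lambda_i$ minimizes

$$\lambda\mapsto\lambda\cdot(\beta-P_na_{\hat x_n}+G_i/\sqrt n)+\gamma f_n(\lambda)$$

over $D$. Hence, for $x=\hat x_n$, the first inequality in (4) is an equality. The second then has slack at most $\log(k+1)/T$. ∎

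**Proof of Lemma 1.** Use the fixed vector $b$, so that (R1) holds. Take $\Lambda=\Lambda^*$, let $\lambda^\circ$ be a point of its relative interior, and let $x^\circ=x^*$.

*Condition (R2).* There is $\alpha\in(0,1)$ such that every $\lambda\in\Lambda^*$ has a partner $\lambda'\in\Lambda^*$ with $\lambda^\circ=\alpha\lambda+(1-\alpha)\lambda'$. Convexity gives $\varphi_{\lambda^\circ}\le\alpha\varphi_\lambda+(1-\alpha)\varphi_{\lambda'}$ pointwise. The two sides have the same mean, because $f$ is constant on $\Lambda^*$. They are therefore equal almost surely, and so

$$\ell_{\lambda^\circ,j}=\alpha\ell_{\lambda,j}+(1-\alpha)\ell_{\lambda',j}\ge\alpha\ell_{\lambda,j}.$$

Apply this to a countable dense set of $\lambda$ and use continuity. This gives (R2) with $C=1/\alpha$.

*Condition (R3).* Let

$$\omega(s):=\sup\{\operatorname{dist}(\lambda,\Lambda^*):\lambda\in D,\ f(\lambda)\le v+s\}.$$

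By compactness, $\omega(s)\to0$ as $s\to0$. Since $Pr_{x^*}=v$ and $Pa_{x^*}\le b$,

$$J(x^*,u)\ge v+\min_{\lambda\in D}\{\lambda\cdot u+\gamma f(\lambda)\}.$$

Let $\lambda$ attain this minimum. Comparing it with a point of $\Lambda^*$ gives $f(\lambda)\le v+C_0|u|/\gamma$. Thus $\lambda\cdot u\ge\psi(u)-|u|\,\omega(C_0|u|/\gamma)$. Together with $f(\lambda)\ge v$, this yields

$$\Delta(x^*,u)\le|u|\,\omega(C_0|u|/\gamma).$$

For $|u|\le K/\sqrt T$ we have $|u|/\gamma=O(T^{-1/4})$, and (R3) follows. ∎

**Proof of Lemma 2.** Write $\sigma:=n^{-1/2}$ and $\hat x:=\hat x_n$, and let $Z_n$ be as in Lemma 9. For $x\in\{\hat x,x^\circ\}$ put

$$d(x):=(1+\gamma)(\beta-b)-(P_n-P)a_x,\qquad \zeta(x):=\sup_{\lambda\in\Lambda}|(P_n-P)\ell_{\lambda,x}| .$$

Then $\zeta(x)\le Z_n$, and $|d(x)|\le C(\sigma+Z_n)$ by (R1).

*Step 1: a comparison inequality.* Comparing the expressions minimized in $J_n$ and $J$ gives, for every $u$,

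$$\big|J_n(x,u)-(P_n-P)r_x-J(x,u+d(x))\big|\le\gamma Z_n .$$

Substitute $J=(1+\gamma)v+\psi-\Delta$. Since $r_x-\lambda\cdot a_x=\varphi_\lambda-\ell_{\lambda,x}$,

$$(P_n-P)r_x+\psi(u+d(x))=\min_{\lambda\in\Lambda}\big\{(P_n-P)(\varphi_\lambda-\ell_{\lambda,x})+\lambda\cdot(u+(1+\gamma)(\beta-b))\big\}.$$

Deleting $\ell_{\lambda,x}$ changes this minimum by at most $\zeta(x)$, and leaves an expression that does not involve $x$. So there is a function $H$, the same for both rules, such that

$$\big|J_n(x,u)-H(u)+\Delta(x,u+d(x))\big|\le\gamma Z_n+\zeta(x).$$

Lemma 8 now gives

$$\frac1n\sum_i\Delta(\hat x,\sigma G_i+d(\hat x))\le\frac1n\sum_i\Delta(x^\circ,\sigma G_i+d(x^\circ))+2\gamma Z_n+\zeta(\hat x)+\zeta(x^\circ)+\frac{\log(k+1)}T.\tag{5}$$

*Step 2: proof of (a).* By (R3), $\Delta(x^\circ,0)\le C\sigma$. Applying the Lipschitz property on both sides of (5) gives

$$\Delta(\hat x,0)\le C\Big(\sigma+Z_n+\frac\sigma n\sum_i|G_i|\Big).$$

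Part (a) follows from Lemma 9.

*Step 3: the right side of (5) is $o(\sigma)$ in probability.* From here on, $n\in[\theta T,T]$. The terms $\gamma Z_n$ and $\log(k+1)/T$ are $o(\sigma)$ in probability, since $\gamma\to0$.

Losses are bounded and nonnegative. Hence Lemma 7 gives $\sup_{\lambda\in\Lambda}P\ell_{\lambda,x}^2\le C\Delta(x,0)$, which tends to zero in probability for both rules. For any fixed $\delta\in(0,1)$, with probability tending to one, $\zeta(x)$ is therefore at most the supremum in (10). Letting $T\to\infty$ and then $\delta\to0$ shows that $\zeta(x)/\sigma\to0$ in probability.

For the remaining term, fix $K'>0$. By (R3) and the Lipschitz property, uniformly in $y\in\mathbb R^m$,

$$\Delta(x^\circ,\sigma y)\le o(\sigma)+C_0\sigma(|y|-K')^+\le o(\sigma)+C_0\sigma|y|^2/K'.$$

The vectors $G_i+d(x^\circ)/\sigma$ have bounded second moments. So the first term on the right of (5) has mean at most $o(\sigma)+C\sigma/K'$. As $K'$ is arbitrary, its mean is $o(\sigma)$.

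*Step 4: proof of (b).* Fix $\eta>0$ and $K'\ge K$. Consider the event that $|d(\hat x)|\le K'\sigma$ and that $\Delta(\hat x,u_0)\ge\eta\sigma$ for some $|u_0|\le K/\sqrt T$. On this event the point $y_0:=(u_0-d(\hat x))/\sigma$ has norm at most $2K'$. Every $i$ with $|G_i-y_0|\le\eta/(2C_0)$ contributes at least $\eta\sigma/2$ to the sum on the left of (5). All other summands are nonnegative.

There is $p=p(\eta,K')>0$ such that, with probability tending to one, every ball of radius $\eta/(2C_0)$ with center of norm at most $2K'$ contains at least $pn$ of the $G_i$. This follows from the law of large numbers, applied to the balls of half this radius around a finite net.

When both events hold, the left side of (5) is at least $p\eta\sigma/2$. By Step 3, this has probability tending to zero. Finally, $\mathbb P(|d(\hat x)|>K'\sigma)\le C/K'$. Letting $K'\to\infty$ proves (b). ∎

**Proof of Proposition 1.** For $t\le N$, let $x_t$ be the rule in force in round $t$. Let $j_t$ be the option it proposes, and $(R_t,A_t)$ the reward and consumption of that option, whether or not it fits. The rule $x_t$ is independent of $z_t$. Define

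$$u:=\frac1N\Big(B-Tb+\sum_{t\le N}(Pa_{x_t}-A_t)\Big),\qquad S:=B-\sum_{t\le N}A_t .$$

Then

$$S-\tau b=\sum_{t\le N}(b-Pa_{x_t}+u).\tag{6}$$

By (R1) and Azuma's inequality, $(\mathbb E|u|^4)^{1/4}\le C/\sqrt T$.

*Step 1: the total shortfall is small.* We claim that

$$\mathbb E\sum_{t\le N}\big(\Delta(x_t,u)+\Delta(x_t,0)\big)=o(\sqrt T).\tag{7}$$

The first round contributes $O(1)$. The rule $\hat x_n$ is used for at most $n$ rounds. By Lemma 2(a) and the Lipschitz property, $\Delta(\hat x_n,u)$ has $L^4$ norm at most $C/\sqrt n$. For fixed $\theta\in(0,1)$, the blocks with $n<\theta T$ thus contribute at most $C\sqrt{\theta T}$, with $C$ independent of $\theta$.

There are at most $1+\log_2(1/\theta)$ other blocks. For each of them, $\sqrt T\Delta(\hat x_n,u)\to0$ in probability, by Lemma 2(b) and tightness of $\sqrt Tu$. The moment bound upgrades this to convergence in mean. The same argument applies with $0$ in place of $u$. Letting $\theta\to0$ proves (7).

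*Step 2: enough budget remains.* Let $Y:=N|u|+\sum_{t\le N}\Delta(x_t,0)$. Lemma 2(a) gives $\mathbb EY^4\le CT^2$. By (6), the third part of Lemma 7 and $\gamma N=\tau/4$,

$$S_l\ge\tfrac34\tau b_l-Y\quad\text{for every }l .$$

By Markov's inequality, $\mathbb P(Y>\tau\rho/4)\le CT^2/\tau^4\le C/T$. Outside this event, all proposals fit and every resource has at least $\tau\rho/2$ units left.

*Step 3: a lower bound on the reward.* We always have $\sum_{t\le N}R_t+\tau U(S/\tau)\le T$. Step 2 and Lemma 10 therefore give

$$\mathbb E[\mathrm{ALG}]\ge\mathbb E\Big[\sum_{t\le N}Pr_{x_t}+\tau U(S/\tau)\Big]-C\sqrt\tau .$$

Since $f\ge v$ on $D$,

$$\tau U(S/\tau)=\min_{\lambda\in D}\{\lambda\cdot(S-\tau b)+\tau f(\lambda)\}\ge(\tau-\gamma N)v+\min_{\lambda\in D}\{\lambda\cdot(S-\tau b)+\gamma Nf(\lambda)\}.$$

Insert (6), and bound the minimum of a sum from below by the sum of the minima. This gives

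$$\sum_{t\le N}Pr_{x_t}+\tau U(S/\tau)\ge(\tau-\gamma N)v+\sum_{t\le N}J(x_t,u)=Tv+N\psi(u)-\sum_{t\le N}\Delta(x_t,u).$$

By (7),

$$\mathbb E[\mathrm{ALG}]\ge Tv+N\,\mathbb E\psi(u)-o(\sqrt T).\tag{8}$$

*Step 4: an upper bound on the hindsight optimum.* Let $\hat\lambda$ be the minimum-norm minimizer of $\lambda\cdot u$ over $\Lambda$. It is independent of the last $\tau$ requests, and $P\varphi_{\hat\lambda}=v-\hat\lambda\cdot b$. For $t\le N$,

$$\varphi_{\hat\lambda}(z_t)=R_t-\hat\lambda\cdot A_t+\ell_{\hat\lambda,j_t}(z_t).$$

Using $\hat\lambda$ in (1) gives

$$\mathbb E[\mathrm{OPT}]\le\tau v+\mathbb E\Big[\sum_{t\le N}Pr_{x_t}+\hat\lambda\cdot(S-\tau b)\Big]+\mathbb E\sum_{t\le N}\ell_{\hat\lambda,j_t}(z_t).$$

By (6) and (2), the expression in brackets is at most $Nv+N\psi(u)$. By (R2), Lemma 7 and (7), the last term is at most

$$C\,\mathbb E\sum_{t\le N}P\ell_{\lambda^\circ,x_t}\le C\,\mathbb E\sum_{t\le N}\Delta(x_t,0)=o(\sqrt T).$$

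Hence

$$\mathbb E[\mathrm{OPT}]\le Tv+N\,\mathbb E\psi(u)+o(\sqrt T).\tag{9}$$

Subtracting (8) from (9) completes the proof. ∎

**Proof of Lemma 3.** Let $j_t$ be the option taken in round $t$ and $A_t$ its consumption. For any hindsight price $\lambda$,

$$\mathrm{OPT}-\mathrm{ALG}=\lambda\cdot\Big(B-\sum_tA_t\Big)+\sum_t\ell_{\lambda,j_t}(z_t)\ge\sum_t\ell_{\lambda,j_t}(z_t)\ge0 .$$

Let $n_{\rm acc}$ and $n_{\rm rej}$ count the copies of $(r^\circ,a^\circ)$ accepted and rejected in the first half. The sum of losses is at least $\eta n_{\rm rej}$ on $E\cap E^+$, and at least $\eta n_{\rm acc}$ on $E\cap E^-$. The events $E^\pm$ are independent of $E$ and of these counts. So the regret is at least

$$p\eta\,\mathbb E[\mathbf 1_E(n_{\rm acc}+n_{\rm rej})]\ge p\eta n_0/2 .\qquad∎$$

**Proof of Lemma 4.** Choose even integers with $T_1\ge64$, $T_{j+1}\ge16T_j$ and $R(T_j)\le4^{-j}\sqrt{T_j}$. Type $j\ge0$ has reward $2^{-j}$ and probability $p_j$, where $p_0:=1/4$ and $p_j:=T_j^{-1/2}$ for $j\ge1$. The remaining mass has reward zero. Let $b:=\sum_{j\ge0}p_j\in[1/4,1/2]$.

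Fix a large $j$ and let $T=T_j$. For half $h\in\{1,2\}$, let $N_h$ count the requests with positive reward, and let $N_h'$ count those of type less than $j$. Then $\mathbb EN_h=Tb/2$ and $\mathbb EN_h'\ge Tb/2-\sqrt T$. Both counts are binomial with success probability in $[1/4,1/2]$.

Let $E$ be the event that $N_1\le Tb/2+\sqrt T$, that $N_1'\ge Tb/2-2\sqrt T$, and that type $j$ occurs at least $\sqrt T/4$ times in the first half. Chebyshev's inequality gives $\mathbb P(E)\ge3/4-o(1)$. Let

$$E^+:=\{N_2\le Tb/2-\sqrt T\},\qquad E^-:=\{N_2'>Tb/2+2\sqrt T\}.$$

These events are disjoint. By the Berry–Esseen theorem, each has probability at least an absolute constant $p>0$.

On $E\cap E^+$, all requests with positive reward fit, so $0$ is a hindsight price. On $E\cap E^-$, more than $Tb$ requests have reward at least $2^{1-j}$. The objective in (1) is then strictly decreasing on $[0,2^{1-j}]$, so every hindsight price is at least $2^{1-j}$.

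Lemma 3, applied to type $j$ with $\eta=2^{-j}$, gives regret at least $p\,2^{-j}\sqrt{T_j}/8$. This exceeds $R(T_j)$ for all large $j$. ∎

## Appendix B. Missing proofs from Section 4

**Proof of Lemma 5.** Take $b=B_T/T$, any $\lambda^\circ\in\Lambda^*$, and $\Lambda=\{\lambda^\circ\}$. Then (R1) and (R2) are immediate, and $\lambda^\circ$ is a supergradient of $U$ at $b$.

Let $s\in\{-1,1\}$ be the eventual sign of $b-b_\infty$. Let $I_T$ be the open interval with endpoints $b_\infty$ and $b+sT^{-1/8}$. As $c$ tends to $b_\infty$ from one side, the supergradients of $U$ at $c$ converge to the corresponding one-sided derivative. So the supergradients at points of $I_T$ form a set of diameter $\eta_T\to0$. By concavity,

$$U(c)\ge v+\lambda^\circ(c-b)-\eta_T|c-b|\qquad\text{for all }c\in I_T .$$

Choose $K_T\to\infty$ so slowly that $K_T\eta_T\to0$, $K_T\le T^{1/16}$ and $K_T<\sqrt T\,|b-b_\infty|$. Put $\delta:=sK_T/\sqrt T$, and let $x^\circ$ be an optimal fluid rule at $b-\delta$. Since $b-Pa_{x^\circ}\ge\delta$,

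$$J(x^\circ,u)\ge U(b-\delta)+\gamma\,U\Big(b+\frac{\delta+u}\gamma\Big).$$

Suppose that $|u|\le|\delta|$. Then $(\delta+u)/\gamma$ is zero or has sign $s$, and its magnitude is $O(T^{-3/16})$. For large $T$, both arguments of $U$ therefore lie in $I_T$. The two displays give

$$\Delta(x^\circ,u)\le\eta_T(|\delta|+|\delta+u|)\le3\eta_TK_T/\sqrt T .$$

As $K_T\to\infty$ and $K_T\eta_T\to0$, this proves (R3). ∎

**Proof of Lemma 6.** Put $s_j:=1/2-2y_j$ and $p_j:=1/(y_j\sqrt{T_j})$. Then $p_1\le0.0016$ and $p_{j+1}\le0.0004\,p_j$. Define $P$ by the following table, with the remaining mass on the zero request.

| Type | Reward | Consumption | Probability |
|---|---|---|---|
| First base type | $1$ | $(1,0)$ | $1/4$ |
| Second base type | $1$ | $(0,1)$ | $1/4$ |
| Filler of level $j$ | $s_j$ | $(0,1)$ | $4p_j$ |
| Critical request of level $j$ | $s_j+y_j/2$ | $(y_j,1)$ | $p_j$ |

Fix $j$ and $T\in[10^{-8}T_j,T_j]$, and let $L:=Tp_j$. The budget is $(T/4,\,T/4+2L)$, and

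$$10^{-4}\sqrt T\le Ly_j\le\sqrt T .$$

In particular, $L/\sqrt T\to\infty$ as $j\to\infty$.

*Surpluses.* Consider the prices $\lambda=(\lambda_1,s_j)$ with $\lambda_1\in\{0,1\}$, and call $r-\lambda\cdot a$ the surplus of a request.

- The base types have surpluses $1-\lambda_1$ and $1-s_j>0$.
- The filler of level $j$ has surplus zero.
- The critical request of level $j$ has surplus $(1/2-\lambda_1)y_j$.
- A request of level $i\ne j$ has surplus within $y_i/2$ of $2(y_j-y_i)$. This is negative for $i<j$ and positive for $i>j$.

*Typical counts.* Call a half *typical* if it contains:

- between $0.4L$ and $0.6L$ critical requests of level $j$;
- at least $1.9L$ fillers of level $j$;
- at most $0.05L$ requests of level greater than $j$;
- a number of requests of the second base type within $0.1L$ of $T/8$.

Each count has variance at most $T$. By Chebyshev's inequality, each half is typical with probability $1-o(1)$.

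Suppose that both halves are typical. Accepting the second base type leaves between $1.8L$ and $2.2L$ units of resource 2. Critical requests of level $j$ and all requests of higher levels together need at most $1.3L$ units of resource 2 and at most $1.3\sqrt T$ units of resource 1. Whether or not the critical requests are accepted, fillers of level $j$ can use up the rest of resource 2 exactly, in the fractional program.

*The two prices.* Let $N_h$ count the first base type in half $h$, and define

$$\begin{aligned}
E&:=\{\text{first half typical},\ |N_1-T/8|\le\sqrt T\},\\
E^+&:=\{\text{second half typical},\ N_2\le T/8-3\sqrt T\},\\
E^-&:=\{\text{second half typical},\ N_2\ge T/8+\sqrt T\}.
\end{aligned}$$

For large $j$, Chebyshev's inequality gives $\mathbb P(E)\ge1/2$. The central limit theorem gives $\mathbb P(E^\pm)\ge p$ for an absolute constant $p>0$.

On $E\cap E^+$, accept both base types, all levels above $j$ and all critical requests of level $j$. Fill resource 2 with fillers of level $j$. This allocation is feasible, because $N_1+N_2\le T/4-2\sqrt T$. It satisfies complementary slackness with $(0,s_j)$, which is therefore a hindsight price.

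On $E\cap E^-$, accept the second base type and all levels above $j$. Fill resource 1 with the first base type, which is possible because $N_1+N_2\ge T/4$. Fill resource 2 with fillers of level $j$. This allocation satisfies complementary slackness with $(1,s_j)$, which is therefore a hindsight price.

Apply Lemma 3 to the critical request of level $j$, with $\eta=y_j/2$ and $n_0=0.4L$. The regret is at least $0.1\,pLy_j\ge10^{-5}p\sqrt T$. ∎

## Appendix C. Technical Lemmas

**Lemma 9.** *Let $x^\circ$ be any rule that does not depend on the requests. Let $\mathcal G$ consist of the functions $r_x$, the coordinates of $a_x$, and $\varphi_\lambda$, $\varphi_\lambda-\varphi_{\lambda'}$ and $\ell_{\lambda,x}$, where $\lambda,\lambda'\in D$ and $x$ is $x^\circ$ or a softmax rule. Let $Z_n:=\sup_{g\in\mathcal G}|(P_n-P)g|$. Then $\mathbb EZ_n^4\le C/n^2$, and for every $\delta\in(0,1)$,*

$$\mathbb E\sup_{g\in\mathcal G:\,Pg^2\le\delta}|(P_n-P)g|\le C\sqrt{\frac{\delta\log(e/\delta)}n}+\frac{C\log(e/\delta)}n .\tag{10}$$

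*The constant $C$ depends only on $m$, $k$ and $\rho$.*

**Proof.** Both inequalities hold for every uniformly bounded, pointwise measurable class whose $L_2(Q)$ covering numbers at radius $\eta\in(0,1)$ are at most $(C'/\eta)^{C'}$ for all probability measures $Q$. The constants depend only on $C'$ and the uniform bound. See van der Vaart and Wellner (1996, Theorem 2.14.1) for the first inequality and van der Vaart and Wellner (2011, Theorem 2.1) for the second.

Our functions are bounded and continuous in finitely many real parameters, so it remains to bound the covering numbers. For a softmax rule and an option $j$, let $q_i$ be the logistic function evaluated at $T\big((r_j-r_i)-\lambda\cdot(a_j-a_i)\big)$. This is a monotone function of an element of an $(m+1)$-dimensional vector space of functions. The functions $q_i$ thus form a VC-subgraph class, and have polynomial covering numbers uniformly in $T$ (van der Vaart and Wellner, 1996, Section 2.6).

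The probability of option $j$ is

$$x_j=\Big(1+\sum_{i\ne j}(q_i^{-1}-1)\Big)^{-1}.$$

Since $\partial x_j/\partial q_i=x_j^2/q_i^2\le1$, the functions $x_j$ also have polynomial covering numbers. So do the functions $\varphi_\lambda$ and $\lambda\cdot a_j$, which are Lipschitz in $\lambda\in D$ for the supremum norm. This property is preserved by finite sums, products and unions of bounded classes, and by adding the single rule $x^\circ$. ∎

The next lemma is the standard guarantee for dual gradient descent (Balseiro et al., 2023). We include the proof in the form we use.

**Lemma 10.** *Suppose that every coordinate of $c$ is at least $\rho/2$. There is a policy, not depending on $P$, whose expected reward over $\tau$ rounds with budget $\tau c$ is at least $\tau U(c)-C\sqrt\tau$. The constant $C$ depends only on $m$ and $\rho$.*

**Proof.** If $c_l\ge1$, setting $\lambda_l=0$ does not increase $\lambda\cdot c+P\varphi_\lambda$. We may therefore truncate the coordinates of $c$ at $1$ without changing $U(c)$.

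Start from $\mu_1=0$. In round $t$, take an option $(R_t,A_t)$ that maximizes $r-\mu_t\cdot a$. Let $\mu_{t+1}$ be the projection of $\mu_t-(c-A_t)/\sqrt\tau$ onto $D$. Stop as soon as some resource has less than one unit left, and let $s\le\tau$ be the number of rounds played.

The regret bound for online gradient descent (Zinkevich, 2003) gives, for every $\lambda\in D$,

$$\sum_{t\le s}(\mu_t-\lambda)\cdot(c-A_t)\le C\sqrt\tau .$$

If $s=\tau$, take $\lambda=0$. Otherwise take $\lambda=e_l/c_l\in D$, where resource $l$ caused the stop. In both cases, $-\lambda\cdot\sum_{t\le s}(c-A_t)\ge\tau-s-2/\rho$. Since $R_t=\varphi_{\mu_t}(z_t)+\mu_t\cdot A_t$,

$$\sum_{t\le s}R_t\ge\sum_{t\le s}\big(\mu_t\cdot c+\varphi_{\mu_t}(z_t)\big)+(\tau-s)-C\sqrt\tau .$$

The event $\{t\le s\}$ is determined before round $t$, and each summand on the right has conditional mean at least $U(c)$. Taking expectations and using $U(c)\le1$ proves the lemma. ∎
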